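# Optimal Delay Compensation with Few Unstable Compensator Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable plant whose measurement is delayed by $\tau$ can be stabilized by a Kalman filter and a predictor, at a cost exponential in $\tau$. The resulting compensator may itself have very many unstable poles. We ask what can be achieved when only $m$ are allowed. The plant is rational, strictly proper, and single input, single output, with no poles or zeros on the imaginary axis. Compensators are linear and time invariant, and the cost is either the LQG cost or the sensitivity peak. Letting $\tau\to\infty$ with $m/\tau\to\alpha$, we show: (1) There is a sharp threshold $\kappa_*$. The optimal cost is exponential in $\tau$ if $\alpha>\kappa_*$, and at least doubly exponential if $\alpha<\kappa_*$; (2) If $m$ is at least the number of unstable plant poles, then $\tau^{-1}\log\log(\text{optimal cost})$ converges. Its limit is given by an extremal problem that involves only the unstable plant poles; (3) If these poles are real and $p$ is the largest, then $\kappa_*=p/\pi$, and the whole tradeoff curve is given by complete elliptic integrals.

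## I. Introduction

Animals stabilize unstable postures using sensory signals that arrive late. Two standard models of how they compensate for delay are the Smith predictor [1] and the state observer [2]. Cao, Cowan, and Freudenberg [3] showed that these models are closely related. A small rearrangement of a Kalman-based compensator produces a Smith-like one, although the ability to stabilize most unstable plants is lost. They also showed that the zeros of the observer-based compensator partly mask the delay in the map from plant output to motor command.

This raises a question that does not depend on architecture: what must that map contain if it compensates well for a long delay? We show that it must contain unstable poles, in a number proportional to the delay, and we determine the price of having too few.

Earlier work on compensator instability concerns mainly the two extremes. A stable compensator exists under the parity interlacing condition [4], which extends to delay systems [5]. Ganesh and Pearson [6] optimized over stable compensators by interpolating the logarithm of the sensitivity. Gümüşsoy and Özbay extended that method to delay systems with finitely many right half plane zeros [7], and gave search procedures for plants with dead time [8]. At the other extreme, unconstrained optimal compensators for delay plants can have infinitely many unstable poles [9]. Bode-type integrals [10] count every unstable pole in the loop as a liability. We know of no earlier determination of how many such poles delay compensation requires.

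In the present paper, we state the tradeoff in Section II and evaluate it for real unstable poles. In Section III we prove the lower bound, by showing that the zeros of the sensitivity function must link each unstable plant pole to a strip along the imaginary axis. In Section IV we construct compensators of exponential cost above the threshold. In Section V we attain the lower bound below the threshold, using quasiconformal surgery with building blocks due to Bergweiler and Eremenko [11], [12]. We return to the Kalman filter and the Smith predictor in Section VI, and discuss limitations in Section VII. The Appendix contains the proofs of three technical lemmas.

### Notation

We write $x=\operatorname{Re}s$, $\mathbb C_+=\{x>0\}$, and $f^*(s)=\overline{f(\bar s)}$. A function is *symmetric* if $f^*=f$, and a set or measure is symmetric if it is invariant under conjugation. Poles and zeros are counted with multiplicity. Measures are finite and positive, with mass $|\mu|$. The Green function of $\mathbb C_+$ and the potential of $\mu$ are
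$$g(s,q)=\log\left|\frac{s+\bar q}{s-q}\right|,\qquad U^\mu(s)=\int g(s,q)\,d\mu(q).$$
The letter $c$ denotes positive constants that do not depend on $\tau$.

## II. Unstable Compensator Poles Trade Off Against Cost

Consider the plant $y=Gu+G_dd$, where $G$ and $G_d$ are real, rational, and strictly proper, and the poles of $G_d$ are among those of $G$. Assume throughout that $G$ has no poles or zeros on the imaginary axis and has $k\ge1$ poles in $\mathbb C_+$. Let $p_{\max}$ be their largest real part.

The compensator $-K(s)$ acts on a noisy measurement of $y(t-\tau)$. It may be any symmetric meromorphic function on $\mathbb C_+$, and its poles there are its *unstable poles*. Set
$$S=(1+GKe^{-s\tau})^{-1},\qquad T=1-S,$$
and call $K$ stabilizing if $S,GS,KS\in H^\infty$. The cost $J$ is either $\|S\|_\infty$ or the LQG cost
$$V\big(\|G_dS\|_2^2+\rho\|G_dKS\|_2^2\big)+W\big(\|T\|_2^2+\rho\|KS\|_2^2\big).$$
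Here $V\ge0$ and $W>0$ are the intensities of the disturbance and the measurement noise, and $\rho\ge0$ weights the control. Define $J_*(m,\tau)$ as the infimum of $J$ over stabilizing compensators with at most $m$ unstable poles.

Since $e^{s\tau}T=GKS$ belongs to $H^2\cap H^\infty$,
$$|T(s)|\le e^{-\tau x}\min\big\{\|T\|_\infty,\ \|T\|_2/\sqrt{2x}\big\}.\tag{1}$$
Moreover $T=1$ at each unstable plant pole. Hence every stabilizing compensator satisfies the familiar bound
$$\log J\ge p_{\max}\tau-c\tag{2}$$
for large $\tau$.

For $\sigma>0$, call a symmetric measure $\mu$ on $\mathbb C_+$ *$\sigma$-feasible* if every unstable pole of $G$ can be joined to $\{x\le\sigma\}$ by a path in $\mathbb C_+$ on which
$$U^\mu(s)\ge x-\sigma.\tag{3}$$
Define
$$\kappa(\sigma)=\inf\{|\mu|:\mu\text{ is }\sigma\text{-feasible}\},\qquad \kappa_*=\sup_{\sigma>0}\kappa(\sigma),$$
$$\sigma_*(\alpha)=\inf\{\sigma>0:\kappa(\sigma)\le\alpha\}.$$
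These quantities depend only on the set of unstable plant poles. Since $\kappa$ is nonincreasing, $\sigma_*(\alpha)>0$ exactly when $\alpha<\kappa_*$.

**Theorem II.1.** *Let $\tau\to\infty$ and $m/\tau\to\alpha\in[0,\infty)$.*

*(i) We have $\liminf\tau^{-1}\log\log J_*(m,\tau)\ge\sigma_*(\alpha)$. If also $m\ge k$, then*
$$\lim\frac1\tau\log\log J_*(m,\tau)=\sigma_*(\alpha).$$

*(ii) If $\alpha>\kappa_*$, then $\tau/c\le\log J_*(m,\tau)\le c\tau$ for large $\tau$.*

*The upper bounds in (i) and (ii) are achieved by strictly proper rational compensators.*

The proof occupies Sections III–V. We first evaluate $\kappa$, using a projection argument of Beurling type.

**Lemma II.2.** *Suppose that (3) holds on a path from a point of real part $x_0$ to $\{x\le\sigma\}$. Let $\tilde\mu$ be the image of $\mu$ under $q\mapsto\operatorname{Re}q$. Then $U^{\tilde\mu}(x)\ge x-\sigma$ on $(0,x_0]$, and $x_0\le2\sigma+\pi^2|\mu|$.*

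*Proof.* The first claim follows from $0\le g(s,q)\le g(\operatorname{Re}s,\operatorname{Re}q)$. For the second, average the first over $(0,x_0]$ and use
$$\frac1{x_0}\int_0^{x_0}g(x,a)\,dx\le\int_0^\infty g(x,a)\frac{dx}x=\frac{\pi^2}2,\qquad a>0.\qquad∎$$

Define the complete elliptic integral
$$\psi(\lambda)=\int_0^\lambda\sqrt{\frac{\lambda^2-t^2}{1-t^2}}\,dt,$$
which increases from $\psi(0)=0$ to $\psi(1)=1$.

**Proposition II.3.**

*(i) If the unstable poles are real and $p=p_{\max}$, then $\kappa_*=p/\pi$, and the graph of $\kappa$ on $(0,p)$ is*
$$\sigma=p\,\psi(\lambda),\qquad \kappa=\frac p\pi\,\psi\big(\sqrt{1-\lambda^2}\big),\qquad0<\lambda<1.\tag{4}$$

*(ii) In general, $\kappa$ is positive and strictly decreasing on $(0,p_{\max})$, and vanishes on $[p_{\max},\infty)$. Summing over the distinct unstable poles,*
$$\frac{p_{\max}}\pi\le\kappa_*\le\frac1\pi\sum\operatorname{Re}p.$$

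*Proof.* (i) Put $a=\lambda p$, and let $\mu_a$ have density $\pi^{-1}\sqrt{(t^2-a^2)/(p^2-t^2)}$ on $(a,p)$. The substitution $t^2=p^2(1-u^2)$ shows that $|\mu_a|$ is the value of $\kappa$ in (4). Comparing jumps across $\pm[a,p]$ and values at infinity gives
$$\int\Big(\frac1{s+t}-\frac1{s-t}\Big)d\mu_a(t)=1-\sqrt{\frac{s^2-a^2}{s^2-p^2}}.$$
Thus $U^{\mu_a}(x)-x$ decreases from $0$ to $-p\psi(\lambda)=-\sigma$ on $(0,a]$ and is constant on $[a,p]$. Hence $\mu_a$ is $\sigma$-feasible.

Let $\mu$ be any $\sigma$-feasible measure. Let $\mu_e$ be the Green equilibrium measure of $[a,p]$, scaled so that $U^{\mu_e}\le1$ with equality on $[a,p]$. By Lemma II.2,
$$|\mu|\ge\int U^{\mu_e}d\tilde\mu=\int U^{\tilde\mu}d\mu_e\ge\int U^{\mu_a}d\mu_e=|\mu_a|.$$

(ii) The last argument applies to a complex pole of real part $p_{\max}$. This gives positivity and the lower bound on $\kappa_*$. For the upper bound, add vertical translates of the measures in (i), one for each distinct pole with real part greater than $\sigma$. The zero measure is feasible when $\sigma\ge p_{\max}$.

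Finally, let $\sigma<p_{\max}$ and let $\mu$ be $\sigma$-feasible with $|\mu|\le\kappa_*+1$. By Lemma II.2, its paths lie in $x\le x_0:=2p_{\max}+\pi^2(\kappa_*+1)$. Hence $(1-\varepsilon)\mu$ is $(\sigma+\varepsilon x_0)$-feasible, and $\kappa(\sigma+\varepsilon x_0)\le(1-\varepsilon)\kappa(\sigma)$. ∎

The curve (4) is symmetric under the exchange of $\sigma$ and $\pi\kappa$. At its midpoint, about 42% of the threshold number of unstable poles yields $\log\log J_*\approx0.42\,p\tau$.

## III. Sensitivity Zeros Must Link Each Unstable Pole to the Axis

The zeros of $S$ in $\mathbb C_+$ are unstable poles of the loop. We now show that their normalized counting measure is feasible, at a level set by the double logarithm of the cost.

**Proposition III.1.** *Let $S$ be analytic in $\mathbb C_+$, with $|S-1|\le Me^{-\tau x}$ and with zeros $q_1,\dots,q_N$, where $1\le N<\infty$. Put $L=\log(2+2M)$ and $\mu=\tau^{-1}\sum\delta_{q_j}$. There is $\sigma>0$ with*
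$$e^{\sigma\tau}\le cL(N+\log L)^4,\tag{5}$$
*where $c$ is absolute, such that each $q_j$ is joined to $\{x\le\sigma\}$ by a path on which (3) holds.*

*Proof.* Since $S$ has a zero, $M>1$ and $L>1$. Let $b=\prod(s-q_j)/(s+\bar q_j)$, so that $\tau U^\mu=-\log|b|$. Let $\xi\ge1$ be the least number such that $|S|\ge1/2$ whenever $\tau x\ge\xi$.

We first bound $S'/S$. The function $u=\log(1+M)-\log|S/b|$ is harmonic and nonnegative, and $u\le L$ for $\tau x\ge\xi$. Harnack's inequality $|\nabla u|\le u/x$ gives $u\le L\xi$, and then $|\nabla u|\le L\xi\tau$, for $\tau x\ge1$. There we also have $|b'|\le\tau$. Since $|\nabla u|=|S'/S-b'/b|$, it follows that $|bS'/S|\le2L\xi\tau$ for $\tau x\ge1$.

Put $w=e^{s\tau}b$ and $A=wS'/S$. The function $A$ is analytic. It is bounded on $\tau x\ge1$, because $S'/S=O(e^{-\tau x})$ for large $x$. The maximum principle yields
$$|A|\le6L\xi\tau\qquad(\tau x\ge1).\tag{6}$$

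Choose $\Lambda$ with $6<\Lambda/(L\xi^2N^{3/2})<7$ that is not the modulus of a critical value of $w$, and set $\sigma\tau=1+\log\Lambda$. Let $\Delta$ be the component of $\{s\in\mathbb C_+:|w|<\Lambda\}$ that contains $q_j$. On $\Delta$ we have $U^\mu>x-\sigma+1/\tau$, so it suffices to show that $\Delta$ meets $\{x\le\sigma\}$.

Suppose that it does not. Then $-\log|b|>1$ on $\Delta$, so $\Delta$ is covered by the $N$ disks $\{g(\cdot,q_l)>1/N\}$. Their radii are $\operatorname{Re}q_l/\sinh(1/N)\le N\xi/\tau$. Hence $\Delta$ is bounded and has area at most $\pi N^3\xi^2/\tau^2$.

If $\Delta$ contains $d\ge1$ zeros, then $w$ maps it onto $|w|<\Lambda$ with degree $d$, so $\iint_\Delta|w'|^2=\pi d\Lambda^2$. On $\partial\Delta$ we have $1/w=\bar w/\Lambda^2$. The argument principle, Stokes' theorem, (6), and the Cauchy–Schwarz inequality give
$$2\pi d=\left|\oint_{\partial\Delta}\frac Aw\,ds\right|=\frac2{\Lambda^2}\left|\iint_\Delta A\,\overline{w'}\right|\le2\pi\sqrt d\;\frac{6L\xi^2N^{3/2}}\Lambda<2\pi\sqrt d,$$
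a contradiction.

It remains to bound $\xi$. By Lemma II.2, $x_0=\max\operatorname{Re}q_j$ satisfies $\tau x_0\le2\sigma\tau+\pi^2N$. For $x\ge\max(2x_0,1/\tau)$ we have $|b|\ge3^{-N}$. Using (6) to integrate $S'/S$ horizontally to $+\infty$, we obtain
$$\big|\log|S|\big|\le6L\xi\,3^Ne^{-\tau x}$$
there. The minimality of $\xi$ now implies
$$\xi\le\max\{1,\ 2\tau x_0,\ \log(9L\xi3^N)\}\le c(N+\log L+\log\xi).$$
Thus $\xi\le c(N+\log L)$, and (5) follows. ∎

**Corollary III.2.** *The lower bound in Theorem II.1(i) holds.*

*Proof.* Suppose that, along a sequence $\tau\to\infty$, there are stabilizing compensators with at most $m$ unstable poles and $\log\log J\le\sigma'\tau$, where $\sigma'>0$. Each $S$ has at most $m+k$ zeros in $\mathbb C_+$, and these include the unstable plant poles.

By (1), Proposition III.1 applies to $S(s+1/\tau)$ with $M=c(1+J)\sqrt\tau$. It gives $\sigma\le\sigma'+o(1)$. Translate the measure and paths back by $1/\tau$, which can only increase the Green function. The result is a $(\sigma+1/\tau)$-feasible measure of mass at most $(m+k)/\tau$. Hence $\kappa(\sigma'')\le\alpha$ for every $\sigma''>\sigma'$, and so $\sigma'\ge\sigma_*(\alpha)$. ∎

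## IV. Compensators of Exponential Cost Above the Threshold

We shall construct $S$ first and recover $K$ from it. Let $r$ be the relative degree of $G$ plus two. With products over the poles and zeros of $G$ in $\mathbb C_+$, put
$$D_G=\prod\frac{s-p}{s+1},\qquad N_G=\frac1{(s+1)^r}\prod\frac{s-z}{s+1}.$$
The next two lemmas are proved in the Appendix.

**Lemma IV.1.** *Let $S$ be symmetric, analytic in $\mathbb C_+$, and continuous up to the imaginary axis. Assume that*

- *$S$ has at most $N$ zeros in $\mathbb C_+$ and none on the axis;*
- *$S/D_G$ and $(S-1)/N_G$ are analytic in $\mathbb C_+$;*
- *$(1+s)^re^{s\tau}(S-1)$ is bounded in $\mathbb C_+$, with modulus at most $M$ on the axis.*

*Then, for each delay not exceeding $\tau$, there is a strictly proper rational stabilizing compensator with at most $N-k$ unstable poles and $J\le c(1+M)^2$.*

In particular, it suffices to construct $S$ for $\tau$ in a fixed arithmetic progression.

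**Lemma IV.2.** *Let $\Gamma\subset\mathbb C_+$ be a symmetric finite union of nonconstant paths. Let $\mu$ be symmetric, with $U^\mu\ge u$ on $\Gamma$ for a continuous function $u$. For every $\varepsilon>0$ there is a symmetric finite sum $\nu=\sum\nu_j\delta_{q_j}$, with $q_j\in\Gamma$ and rational $\nu_j>0$, such that $|\nu|<|\mu|+\varepsilon$ and $U^\nu>u-\varepsilon$ on $\Gamma$.*

The following construction has the form of a minimum variance predictor [13], applied to a fictitious disturbance model $R/D_G$. We choose $R$ so that the zeros of $S$ can be counted.

**Proposition IV.3.** *If $\alpha>\kappa_*$, then for all large $\tau$ there is a strictly proper rational stabilizing compensator with at most $\alpha\tau$ unstable poles and $J\le e^{c\tau}$.*

*Proof.* **Step 1: extending the paths across the axis.** Take a small $\eta<1/5$, less than the real part of every unstable pole, and put $\delta=\eta^2$. Let $U_\delta^\mu(s)=\int g(s+\delta,q+\delta)\,d\mu(q)$ be the Green potential of the half plane $\Pi=\{x>-\delta\}$. For measures on $\mathbb C_+$ it dominates $U^\mu$.

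Choose a $\delta$-feasible $\mu$ with $|\mu|\le\kappa_*+\eta$. Stop each of its paths when it first reaches $x=\eta$, and continue horizontally to $x=-\delta/2$. Let $\Gamma$ be the union of these paths and their conjugates. On the original portions,
$$(1+5\eta)U^\mu_\delta\ge(1+5\eta)(x-\delta)\ge x+3\delta.$$

Place seven times arc length on each added segment. At a point of the segment with $x+\delta=t$, the segment contains one of the ranges $[t/2,t]$ and $[t,2t]$ of $x+\delta$. The Green function is at least $\log3>1$ on that range. The added potential is therefore at least $7t/2\ge x+2\delta+\delta/4$.

These measures together have mass $\kappa_*+O(\eta)$ or less. Fix $\eta$ small and apply Lemma IV.2 in $\Pi$. We obtain $\nu=\sum\nu_j\delta_{q_j}$ on $\Gamma$ with $|\nu|<\alpha$ and $U_\delta^\nu>x+2\delta$ on $\Gamma$.

This inequality persists on the closure of a smoothly bounded symmetric neighborhood $O$ of $\Gamma$, with $\overline O$ compact in $\Pi$. We may assume that every component of $O$ meets $\Gamma$ and that $\partial O$ avoids the zeros of $N_G$. Remove from $O$, symmetrically, small closed disks about the zeros of $N_G$ that it contains, and call the result $O'$. Then $O'$ contains the unstable plant poles, and each of its components contains a path endpoint on $x=-\delta/2$.

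**Step 2: the disturbance model.** Assign to each $q_j$ the left endpoint $q_j'$ of a path containing it. Do so symmetrically, splitting real atoms in half if necessary. The function
$$\ell(s)=\sum\nu_j\log\frac{s-q_j}{s-q_j'}$$
has an analytic branch off $\Gamma$, including at infinity.

By Runge's theorem there is a rational function $\tilde\ell$, with poles only at the left endpoints, such that $|\operatorname{Re}(\tilde\ell-\ell)|<\delta/3$ off $O$. We may also make $\operatorname{Re}\tilde\ell$ as negative as we wish on the removed disks. Averaging with $\tilde\ell^*$ makes $\tilde\ell$ symmetric. None of these choices depends on $\tau$.

For $\tau$ such that all $\tau\nu_j$ are integers, define
$$R(s)=e^{\tau\tilde\ell(s)}\prod_j\Big(\frac{s-q_j'}{s+\bar q_j+2\delta}\Big)^{\tau\nu_j}.$$
On $\overline\Pi\setminus O$, the function $\tau^{-1}\log|R|$ is within $\delta/3$ of $-U_\delta^\nu$. Consequently,
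$$|e^{s\tau}R|\le e^{-5\delta\tau/3}\ \text{ on }\partial O',\qquad |R|\ge e^{-\delta\tau/3}\ \text{ on }\partial\Pi\cup\{\infty\}.\tag{7}$$
On $\overline{\mathbb C}_+$, $R$ is analytic and satisfies $e^{-c\tau}\le|R|\le e^{c\tau}$.

**Step 3: the sensitivity function.** The singularities of $\Psi=e^{s\tau}R/(D_GN_G)$ in $O'$ are isolated, and lie at unstable plant poles and left endpoints. Let $u$ be the sum of their principal parts, and put
$$Q=\frac R{D_G}-e^{-s\tau}N_Gu=e^{-s\tau}N_G(\Psi-u),$$
$$S=\frac{D_GQ}R=1-\frac{e^{-s\tau}N_GD_Gu}R.$$
The two expressions for $Q$ show that it is analytic on $\overline\Pi$. The two expressions for $S$ give the interpolation conditions of Lemma IV.1.

Outside $\overline{O'}$ we have $u(s)=\frac1{2\pi i}\oint_{\partial O'}\Psi(\zeta)(s-\zeta)^{-1}d\zeta$. By (7), on $\partial\Pi$ and on large semicircles in $\Pi$,
$$|e^{-s\tau}N_Gu|\le ce^{-2\delta\tau/3}<\tfrac12|R/D_G|$$
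when $\tau$ is large. Thus $Q$ has the same winding number there as $R/D_G$, namely $\tau|\nu|-k$. It follows that $S$ has at most $\tau|\nu|$ zeros in $\overline{\mathbb C}_+$.

Adding a sufficiently small real constant to $u$ preserves this count, and the constant can be chosen so that $Q$ has no imaginary zeros. Indeed, $e^{s\tau}Q/N_G$ is analytic and not everywhere real on the axis, so it takes only countably many real values there.

Finally, Cauchy integrals over small fixed circles about the singularities give $|u|\le e^{c\tau}$ on the axis. Also, $D_Gu$ is analytic and bounded in $\mathbb C_+$. Lemma IV.1 therefore applies with $M=e^{c\tau}$. ∎

Applying this proposition with a slightly smaller $\alpha$, and recalling (2), proves Theorem II.1(ii).

## V. Compensators That Attain the Tradeoff

Below the threshold, $S$ must be doubly exponentially large. We build it from two copies of the zero-free function $\exp(e^Z)$, joined along a curve. The copies oscillate at different rates along that curve, and each unmatched period costs one zero.

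Write $\operatorname{dil}\Phi=\bar\partial\Phi/\partial\Phi$ and $Z=X+i\theta$. The following lemma, proved in the Appendix, performs the join.

**Lemma V.1.** *Let $Y:\mathbb R\to\mathbb R$ be odd and $C^1$, with $1\le Y'\le n_0$. Suppose that $Y(\theta)=\theta+\pi N$ for $\theta\ge\theta_0$, where $N$ is a multiple of $4$. There are constants $X_0$, $c$, and $k_0<1$, depending only on $n_0$, and a symmetric, continuous, piecewise smooth $\Phi:\mathbb C\to\mathbb C$ with $|\operatorname{dil}\Phi|\le k_0$, such that:*

*(a) $\Phi=\exp(e^{X+iY(\theta)})$ for $X\le-X_0$;*

*(b) $\Phi=\exp(e^Z+h(Z))$ for $X\ge X_0$, where $h$ is symmetric, $|h|\le c(N+X)$, and $|\nabla h|\le cX$;*

*(c) $\Phi=\exp(e^Z)$ for $|\theta|\ge\theta_0+2\pi$;*

*(d) $\Phi$ has exactly $N$ zeros, each of local degree one.*

We also use the measurable Riemann mapping theorem [14, Ch. 5]. If $\varpi$ has compact support and $|\varpi|\le k_1<1$, there is a unique quasiconformal homeomorphism $\phi(s)=s+O(1/s)$ of $\mathbb C$ with $\operatorname{dil}\phi=\varpi$. Any quasiregular map with this dilatation is an analytic function of $\phi$.

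For fixed $k_1$, the map $\varpi\mapsto\phi-s$ is continuous from $L^1$ to $L^\infty$, regardless of the size of the support. This follows from the formula $\phi-s=\mathcal C(I-\varpi\mathcal B)^{-1}\varpi$, where $\mathcal C$ and $\mathcal B$ are the Cauchy and Beurling transforms. The inverse is uniformly bounded on $L^q$ for $q$ near $2$, and $\mathcal C$ maps $L^q\cap L^{q'}$ boundedly into $L^\infty$ when $q'<2<q$.

**Proposition V.2.** *Let $\sigma>\sigma_1>0$ and $\alpha>\kappa(\sigma_1)$. For all large $\tau$ there is a strictly proper rational stabilizing compensator with at most $\alpha\tau$ unstable poles and $\log J\le ce^{\sigma\tau}$. If $\sigma>p_{\max}$, then $k$ unstable poles suffice.*

*Proof.* **Step 1: two conformal maps.** Take a $\sigma_1$-feasible measure of mass less than $\alpha$. Let $\Gamma$ consist of its paths from poles with real part greater than $\sigma_1$, stopped at $x=\sigma_1$, and their conjugates. Lemma IV.2 gives an atomic $\nu$ on $\Gamma$ with $|\nu|<\alpha$ such that
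$$v=\sigma-x+U^\nu$$
is positive on $\Gamma$. If $\sigma>p_{\max}$, take $\nu=0$ and $\Gamma=\emptyset$ instead. After decreasing $\sigma$ slightly, we may assume that $0$ is a regular value of $v$ and that $v\ne0$ at the plant zeros in $\mathbb C_+$.

The set $\Omega_+=\{v>0\}\subset\mathbb C_+$ is connected. One component contains the strip $x<\sigma$, the atoms, and the unstable poles. Any other component would be bounded, since $\partial v/\partial x\to-1$ at infinity, and this would violate the maximum principle.

Since $v$ is superharmonic, a closed curve in $\{v=0\}$ would enclose a bounded component of $\Omega_+$. Hence $\{v=0\}$ is a single analytic curve $\gamma$. It separates $\Omega_+$ from $\Omega_-=\{v<0\}$, and both domains are simply connected.

Let $f$ be the symmetric analytic function on $\Omega_-$ with $\operatorname{Re}f=v$. It continues across $\gamma$ and to a neighborhood of infinity, where $f=\sigma-s+O(1/s)$. As a map from $\Omega_-$ to the left half plane it is proper and of degree one, and thus conformal. Let $F$ be the symmetric conformal map of $\Omega_+$ onto the strip $0<\operatorname{Re}\zeta<\sigma$ that takes $\gamma$ to the left edge and the imaginary axis to the right edge.

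Near the left edge and both ends of the strip, put $\Theta(\zeta)=f(F^{-1}(\zeta))-\zeta$. Its real part is the Green potential, in the strip, of the image of $\nu$. Therefore $\Theta(it)=i\beta(t)$, where $\beta$ is odd and $\beta'$ is the inward normal derivative of that potential. In particular $\beta'$ is bounded and nonnegative, and its integral is at most $2\pi|\nu|$. Thus
$$\beta_\infty:=\beta(+\infty)\le\pi|\nu|.$$
As $\operatorname{Im}\zeta\to\pm\infty$, both $\Theta\mp i\beta_\infty$ and $\Theta'$ tend to zero uniformly across the strip.

**Step 2: joining the two sides.** Let $t_0$ be large. Let $\chi(t)$ be smooth and even, increasing from $0$ to $1$ on $[t_0,t_0+1]$ with $|\chi'|\le2$, and constant elsewhere on $t\ge0$. Define $\tilde F=f$ on $\Omega_-$, and
$$\tilde F=F+\chi(\operatorname{Im}F)\big(\Theta(F)\mp i\beta_\infty\big)\quad\text{on }\Omega_+,$$
where $\pm$ is the sign of $\operatorname{Im}F$.

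In the coordinate $\zeta$ this is a $C^1$-small perturbation of the identity that preserves both edges. So $\tilde F$ maps $\Omega_+$ diffeomorphically onto the strip. It is conformal outside a set whose area is bounded independently of $t_0$. Hence
$$\|\operatorname{dil}\tilde F\|_\infty+\|\operatorname{dil}\tilde F\|_1\to0\qquad(t_0\to\infty).\tag{8}$$

Define $Y$ by requiring $Y(\tau\operatorname{Im}\tilde F)=\tau\operatorname{Im}f$ on $\gamma$, with $\tilde F$ evaluated from $\Omega_+$. In terms of $t=\operatorname{Im}F$,
$$\theta=\tau\big[t+\chi\cdot(\beta\mp\beta_\infty)\big],\qquad Y-\theta=\tau\big[(1-\chi)\beta\pm\chi\beta_\infty\big].$$
The second expression is nondecreasing in $t$. Thus $1\le Y'\le n_0$, with $n_0$ independent of $\tau$ and of large $t_0$. Restrict $\tau$ so that $N=\tau\beta_\infty/\pi\le\tau|\nu|$ is a multiple of $4$. Lemma V.1 then applies with $\theta_0=\tau(t_0+1)$.

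Put $Z=\tau\tilde F$ on $\Omega_+$, and $Z=\tau\operatorname{Re}f+iY^{-1}(\tau\operatorname{Im}f)$ on $\Omega_-$. These maps agree on $\gamma$ and define a quasiconformal homeomorphism of $\mathbb C_+$ onto $\{X<\sigma\tau\}$.

For large $\tau$, the function $S_0=\Phi\circ Z$ has $N$ zeros. Its dilatation is bounded by a constant less than one that depends only on $n_0$. By (a) and (b), this dilatation tends almost everywhere to $\operatorname{dil}\tilde F$ as $\tau\to\infty$.

Let $H=e^{\tau\tilde F}$, and let $\gamma_0$ be the compact arc of $\gamma$ on which $|\operatorname{Im}F|\le t_0+2$. Near $\gamma\setminus\gamma_0$ and near infinity, $H=e^{\tau f}$ is analytic. Outside any fixed neighborhood of $\gamma_0$, for large $\tau$,
$$S_0=\exp(H+h).$$
Here $h$ is locally constant, with values in $2\pi i\mathbb Z$, except on a bounded part of $\Omega_+$ where $|H|\ge e^{\tau/c}$. On that part $h$ comes from (b), so $h$ and its gradient in $s$ are $O(\tau^2)$.

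**Step 3: the interpolation conditions.** Let $a$ range over the distinct poles and zeros of $G$ in $\mathbb C_+$, with multiplicities $d_a$. Before choosing $t_0$, fix $\eta>0$ so that the closed disks of radius $3\eta$ about these points are disjoint and miss $\gamma$ and the axis. Take $t_0$ large enough that $\tilde F$ is analytic on them.

Join each $a$ to a point $a^-$ of the open left half plane by a simple arc that leaves its own disk radially and does not return. Choose the arc to avoid $\gamma_0$ and the other disks. If $a$ is a pole, keep the arc in $\Omega_+$ until it leaves $\mathbb C_+$.

Let $\chi_a$ be a smooth cutoff that equals one near the arc and the disk $|s-a|\le2\eta$, and is supported in a small neighborhood of their union. For parameters $a'$ with $|a'-a|\le\eta$, set
$$b_a(s)=\Big(\frac{s-a'}{s-a^-}\Big)^{\chi_a(s)},$$
using the logarithm that vanishes at infinity. This function is smooth on $\overline{\mathbb C}_+$ and vanishes only at $a'$.

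Choose two further symmetric cutoffs. The first, $\chi_\infty$, vanishes near $\gamma_0$ and on all the disks, and equals one near infinity. The second, $\chi_+$, equals one on the $2\eta$-disks in $\Omega_+$ and is supported in the corresponding $3\eta$-disks. Define
$$P_0=\prod_{\text{poles}}(b_ab_a^*)^{d_a},\qquad P_1=(1+s)^{-r\chi_\infty}\prod_{\text{zeros}}(b_ab_a^*)^{d_a},$$
$$S_1=P_0S_0\exp\big((P_1-1)H-\chi_+h\big).$$

The function $S_1$ is symmetric, has $N+2k$ zeros in $\mathbb C_+$, and has none on the axis. Near $\gamma_0$ it equals $S_0$. On each $2\eta$-disk it equals the analytic function $P_0\exp(P_1H)$. Thus $S_1$ vanishes at $a'$ to order at least $d_a$ if $a$ is a pole. If $a$ is a zero, then $P_0=1$ on its disk, and $S_1-1$ vanishes at $a'$ to order at least $d_a$.

Outside a bounded set independent of $\tau$,
$$S_1=\exp\big((1+s)^{-r}e^{\tau f}\big),\tag{9}$$
which is also analytic.

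On the remaining bounded region, locally $\log S_1=P_1H+h_1$, where $h_1=(1-\chi_+)h+\log P_0$. There $|P_1|$ and $|\partial\tilde F|$ are bounded below, and $\nabla P_1$ is bounded. Also $\nabla h_1=O(\tau^2)$, and this gradient vanishes unless $|H|\ge e^{\tau/c}$. It follows that
$$\operatorname{dil}S_1=\operatorname{dil}\tilde F+O(1/\tau)$$
on this region, uniformly in the parameters.

We conclude that $|\operatorname{dil}S_1|\le k_1<1$ for large $\tau$, with $k_1$ independent of $t_0$. Moreover, uniformly in the parameters,
$$\limsup_{\tau\to\infty}\|\operatorname{dil}S_1\|_1\le\|\operatorname{dil}\tilde F\|_1.\tag{10}$$

**Step 4: restoring analyticity.** Extend $\operatorname{dil}S_1$ to $\mathbb C$ by reflection in the imaginary axis, and let $\phi$ be the associated homeomorphism. By uniqueness, $\phi$ is symmetric and preserves $\mathbb C_+$. By (8) and (10), we can fix $t_0$ so that $|\phi(s)-s|\le\eta$ for all large $\tau$ and all parameters.

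We restore the interpolation points by a fixed point argument, as in [15]. The dilatation, and hence $\phi$, depends continuously on the parameters. So $(a')\mapsto(a+a'-\phi(a'))$ is a continuous map of the closed parameter polydisk into itself. Brouwer's theorem gives parameters with $\phi(a')=a$ for every $a$.

The function $S=S_1\circ\phi^{-1}$ is analytic and has $N+2k$ zeros. Since $\phi$ is conformal near each $a'$, $S$ satisfies the interpolation conditions of Lemma IV.1. By (9) and the boundedness of $\phi-s$, the function $(1+s)^re^{s\tau}(S-1)$ is bounded in $\mathbb C_+$. On the axis $|H|=e^{\sigma\tau}$, so we may take $M=\exp(ce^{\sigma\tau})$.

Lemma IV.1 now gives the required cost with at most $N+k\le\tau|\nu|+k$ unstable poles. ∎

To finish the proof of Theorem II.1(i), let $\sigma>\sigma_*(\alpha)$. If $\alpha>0$, Proposition II.3(ii) gives $\sigma_1<\sigma$ with $\kappa(\sigma_1)<\alpha$. Apply Proposition V.2 with any number strictly between $\kappa(\sigma_1)$ and $\alpha$. If $\alpha=0$, then $\sigma>p_{\max}$, and $m\ge k$ suffices. In both cases the upper limit is at most $\sigma$. ∎

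## VI. Relation to the Kalman Filter and the Smith Predictor

Consider $G=G_d=1/(s-p)$ with $p>0$ and $\rho>0$. The LQG-optimal compensator is a Kalman filter followed by a predictor [2]. With $a=\sqrt{p^2+1/\rho}$ and $b=\sqrt{p^2+V/W}$, it gives
$$T(s)=\frac{(p+a)(p+b)}{(s+a)(s+b)}\,e^{-(s-p)\tau}.$$
The gain and phase of $T$ decrease monotonically with frequency, and the gain crosses one at $\omega_c\sim\sqrt{(p+a)(p+b)}\,e^{p\tau/2}$. By the argument principle, $1-T$ has $\tau\omega_c/\pi+O(1)$ zeros in $\mathbb C_+$. All but one are poles of the compensator. For this plant we obtain the following comparison as $\tau\to\infty$.

| Unstable compensator poles | Cost |
|---|---|
| Of order $\tau e^{p\tau/2}$ (Kalman filter and predictor) | Optimal, exponential in $\tau$ |
| At most $\alpha\tau$, with $\alpha>p/\pi$ | Best cost is exponential in $\tau$ |
| At most $\alpha\tau$, with $0<\alpha<p/\pi$ | Best cost is $\exp\big(e^{(\sigma_*(\alpha)+o(1))\tau}\big)$ |
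| None | At least $\exp\big(e^{(p-o(1))\tau}\big)$ |

Theorem II.1 concerns only the transfer function from measurement to control. Its lower bound therefore applies equally to the Padé-based observer of [3], whenever that observer stabilizes the delayed plant, and to any linear time invariant modification of the Smith predictor that does so.

In particular, a compensator assembled from stable blocks by series and parallel connections has no unstable poles, and its cost is at least doubly exponential. A compensator built from stable blocks can avoid this only through an internal feedback loop, such as the copy of the motor command supplied to an observer.

## VII. Discussion

The compensator's zeros can partly mask a sensor delay [3]. For an unstable plant, however, a long delay must appear in its poles. Any family of compensators with exponential cost has at least $(\kappa_*-o(1))\tau$ unstable poles, and this constant is sharp. The plant's stable poles, zeros, and relative degree, and the noise intensities, affect neither the threshold nor the exponent $\sigma_*$.

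For real unstable poles, (4) gives $\sigma_*(\alpha)=p-\alpha\log(4ep/\alpha)+o(\alpha)$ as $\alpha\to0$. The first unstable compensator poles are thus the most valuable. The constant $4e$ also occurs in the sharp form of Turán's second main theorem on power sums [16, Ch. 5], which likewise limits how well a few exponentials can cancel a dominant one.

The results are asymptotic in $p_{\max}\tau$. They do not give quantitative predictions when that product is of order one, and they do not cover time varying or nonlinear compensators. We have not determined the best exponential rate above the threshold. At $\alpha=\kappa_*$, our upper bound is only $\log\log J_*=o(\tau)$.

## Appendix: Supplementary Results

**Proof of Lemma IV.1.** The hypotheses persist when $\tau$ is decreased, so consider the delay $\tau$ itself. Put $K=e^{s\tau}(1-S)/(GS)$, whose sensitivity function is $S$. Both $GS$ and $KS$ are analytic and bounded in $\mathbb C_+$, and $|KS|\le cM|1+s|^{-2}$ on the axis. Hence $K$ is stabilizing and $J\le c(1+M)^2$. Since $KS/D_G$ is analytic, the unstable poles of $K$ are among the zeros of $S/D_G$, of which there are at most $N-k$.

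Subtract from $K$ its principal parts in $\mathbb C_+$, leaving $K_s$. The function $(1+s)K_s$ is analytic in $\mathbb C_+$ and continuous on its closure, including infinity. It is therefore a uniform limit of real polynomials in $(1-s)/(1+s)$.

This gives strictly proper rational compensators $K+\Delta$, with the same unstable poles as $K$, such that $\|(1+s)\Delta\|_\infty\to0$. Their sensitivities are $S/(1+e^{-s\tau}GS\Delta)$. They are eventually stabilizing, and their costs converge to that of $K$. ∎

**Proof of Lemma IV.2.** Sweep $\mu$ onto $\Gamma$ relative to $\mathbb C_+$. The swept measure $\mu'$ is symmetric and has mass at most $|\mu|$. Its potential equals $U^\mu$ at every point where $\Gamma$ is not thin [17, Chs. 5 and 7]. A nondegenerate plane continuum is thin at none of its points, so $U^{\mu'}\ge u$ throughout $\Gamma$.

Approximate $\mu'$ weakly by symmetric measures $\nu_n$ on $\Gamma$ with finite support and rational weights. If $s_n\to s$ in $\Gamma$, then lower semicontinuity of $g$ gives $\liminf U^{\nu_n}(s_n)\ge U^{\mu'}(s)$. By compactness, $U^{\nu_n}>u-\varepsilon$ on $\Gamma$ for large $n$. ∎

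**Proof of Lemma V.1.** Let $\tilde Y$ be the odd function that is linear on each interval $[2\pi j,2\pi(j+1)]$ and satisfies
$$\tilde Y(2\pi j)=2\pi j+4\pi\left\lfloor\frac{Y(2\pi j)-2\pi j}{4\pi}\right\rfloor,\qquad j\ge0.$$
Its slopes $n_j$ are odd integers in $[1,n_0+2]$, and $\sum_j(n_j-1)=N$. Also $|\tilde Y-Y|\le c$, and $\tilde Y=Y$ for $|\theta|\ge\theta_0+2\pi$.

For odd $n$, we use the function from [11],
$$E_n(w)=e^w\sum_{l<n}\frac{(-w)^l}{l!},\qquad E_n'(w)=\frac{w^{n-1}e^w}{(n-1)!}.$$
It has $n-1$ simple zeros and increases from $1$ to $\infty$ on the positive axis. Define $\varphi_n:\mathbb R\to\mathbb R$ by $E_n(e^{\varphi_n(X)})=\exp(e^X)$. On the strip $2\pi j\le\theta\le2\pi(j+1)$, put
$$\Phi_0(Z)=E_n\big(e^{\varphi_n(X)+i\theta}\big),\qquad n=n_j.$$
Every piece equals $\exp(e^X)$ on its horizontal edges, so $\Phi_0$ is continuous. It is symmetric and satisfies (c) and (d).

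For large $w$,
$$\log E_n(w)=w+(n-1)\log w+A_n(1/w),$$
with $A_n$ analytic near zero. Hence, as $X\to+\infty$,
$$e^{\varphi_n}=e^X+O(X),\qquad \frac d{dX}e^{\varphi_n}=e^X+O(1),\qquad\varphi_n'\to1.$$
For large $X$, take the branch of $\log\Phi_0$ that is real on $\theta=0$, and set $h=\log\Phi_0-e^Z$. Then $\nabla h=O(X)$, and $h$ changes by $2\pi i(n_j-1)$ across strip $j$. This proves (b).

For small $w$, we have $\log E_n(w)=(w^n/n!)\,e^{B_n(w)}$, with $B_n$ analytic and $B_n(0)=0$. Hence $\varphi_n'\to1/n$ as $X\to-\infty$, and
$$\Phi_0=\exp\big(e^{X+i\tilde Y(\theta)+h_0(Z)}\big),\qquad h_0=B_n(e^{\varphi_n+i\theta})-B_n(e^{\varphi_n}).$$
Both $h_0$ and $\nabla h_0$ tend to zero uniformly as $X\to-\infty$. The function $h_0$ vanishes on the edges of the strips and on every strip with $n_j=1$.

Each $\varphi_n'$ is positive and has positive limits at $\pm\infty$, and only finitely many $n$ occur. Thus $|\operatorname{dil}\Phi_0|$ is bounded by a constant less than one that depends only on $n_0$.

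Finally, let $\chi(X)$ rise smoothly from $0$ to $1$ on $[-X_0,-X_0+1]$, with $|\chi'|\le2$, and vanish for $X\le-X_0$. Keep $\Phi=\Phi_0$ for $X\ge-X_0+1$. For smaller $X$, replace the exponent $X+i\tilde Y+h_0$ by
$$X+iY+\chi(X)\big(i\tilde Y-iY+h_0\big).$$
Apart from an error that tends to zero as $X_0\to\infty$, the Jacobian matrix of this exponent is triangular. Its diagonal entries are $1$ and $(1-\chi)Y'+\chi\tilde Y'\in[1,n_0+2]$, and its other entry is bounded. For $X_0$ large, depending only on $n_0$, the dilatation is therefore uniformly less than one. The modification gives (a) and preserves (b), (c), and (d). ∎

## References

[1] R. C. Miall, D. J. Weir, D. M. Wolpert, and J. F. Stein, "Is the cerebellum a Smith predictor?" *J. Motor Behav.*, vol. 25, 1993.

[2] D. L. Kleinman, "Optimal control of linear systems with time-delay and observation noise," *IEEE Trans. Autom. Control*, vol. 14, 1969.

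[3] D. Cao, N. J. Cowan, and J. S. Freudenberg, "Optimal estimation with sensor delay," arXiv:2210.12123, 2022.

[4] D. C. Youla, J. J. Bongiorno, and C. N. Lu, "Single-loop feedback-stabilization of linear multivariable dynamical plants," *Automatica*, vol. 10, 1974.

[5] J. L. Abedor and K. Poolla, "On the strong stabilization of delay systems," *Proc. IEEE Conf. Decision and Control*, 1989.

[6] C. Ganesh and J. B. Pearson, "Design of optimal control systems with stable feedback," *Proc. American Control Conf.*, 1986.

[7] S. Gümüşsoy and H. Özbay, "Sensitivity minimization by strongly stabilizing controllers for a class of unstable time-delay systems," arXiv:2003.01631.

[8] S. Gümüşsoy and H. Özbay, "On stable $H^\infty$ controllers for time-delay systems," arXiv:2003.01573.

[9] D. S. Flamm and S. K. Mitter, "$H^\infty$ sensitivity minimization for delay systems," *Systems Control Lett.*, vol. 9, 1987.

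[10] J. S. Freudenberg and D. P. Looze, "A sensitivity tradeoff for plants with time delay," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[11] W. Bergweiler and A. Eremenko, "On the Bank–Laine conjecture," *J. Eur. Math. Soc.*, vol. 19, 2017.

[12] W. Bergweiler and A. Eremenko, "Quasiconformal surgery and linear differential equations," *J. Anal. Math.*, vol. 137, 2019.

[13] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[14] K. Astala, T. Iwaniec, and G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*. Princeton University Press, 2009.

[15] C. J. Bishop and K. Lazebnik, "Prescribing the postsingular dynamics of meromorphic functions," *Math. Ann.*, vol. 375, 2019.

[16] H. L. Montgomery, *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society, 1994.

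[17] D. H. Armitage and S. J. Gardiner, *Classical Potential Theory*. Springer, 2001.
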